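# Limits of compression based bounds: superpolynomial sample compression lower bounds for real-valued predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression is a standard explanation of why large models generalize. Is it a complete explanation, in the sense that every model class of small statistical complexity can be compressed to a size polynomial in that complexity? For binary classifiers, this was recently answered in the affirmative. For real-valued predictors, the known general bounds are exponential in the fat-shattering dimension $d$. We show that no polynomial bound holds throughout the range where these bounds apply. Sample compression with uniform error $\varepsilon$ and size independent of the sample is known to exist whenever $d$ is finite at some scale $\gamma<\varepsilon/2$. For every $\gamma>\varepsilon/3$, we construct finite classes that require size $\exp(\Omega(\sqrt d))$, with no restriction on the scheme. For schemes with local reconstruction, we prove the lower bound $\exp(\Omega(d))$ at every fixed scale.

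## 1 Introduction

Large neural networks often predict well although they have more parameters than training examples. One explanation is that the trained predictor is close, on the training data, to a predictor with a short description. Arora et al. (2018) turned this idea into a generalization bound for the compressed network. Suzuki et al. (2020) transferred such bounds to the original network. These works show that compressibility is sufficient for generalization. To know how far the approach can reach, we also need to know whether it is necessary.

This converse question has a precise form that does not depend on any parametrization. A *sample compression scheme* (Littlestone & Warmuth, 1986) describes a predictor by a few training examples and a few bits. Moran & Yehudayoff (2016) proved that every binary class of VC dimension $d$ has a scheme of size $2^{O(d)}$, and Cai et al. (2026) reduced this to $O(d^2\log^2 d)$. For binary classifiers, compression size and statistical complexity are therefore polynomially equivalent.

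Margin bounds and regression bounds concern real-valued outputs, where the relevant complexity is the fat-shattering dimension. Hanneke et al. (2019) constructed real-valued schemes that reproduce every training label up to an error $\varepsilon$. Aiyer et al. (2026) showed that it suffices for the dimension to be finite at any scale below $\varepsilon/2$. Both results pay for the dual dimension, which can be exponentially large. Attias et al. (2024) reduced regression to the binary case in terms of the pseudo-dimension, and asked whether a similar reduction exists for the fat-shattering dimension. In view of the binary theorem, one might expect the exponential cost to be an artifact of the proofs.

We show that a superpolynomial cost is unavoidable in part of this range. Our contributions are as follows.

- For every scale $\gamma>\varepsilon/3$, we prove the lower bound $\exp(\Omega(\sqrt d))$ for arbitrary schemes. The reconstruction may be improper, unstable and computationally unbounded. For $\varepsilon/3<\gamma<\varepsilon/2$, schemes of bounded size thus always exist, while schemes of polynomial size do not.
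- For every scale $\gamma>0$, we prove the lower bound $\exp(\Omega(d))$ for *local* schemes, whose reconstruction inspects the class only on the kept examples and the test point.

The case of arbitrary schemes at scales $\gamma\le\varepsilon/3$ is not settled here.

**Table 1.** Worst-case compression size for fixed $\varepsilon$ and $\gamma$. Here $d$ is the VC dimension or the fat-shattering dimension at scale $\gamma$.

| Authors | Outputs | Scale | Size | Schemes |
|---|---|---|---|---|
| Moran & Yehudayoff (2016) | binary | – | $2^{O(d)}$ | arbitrary |
| Cai et al. (2026) | binary | – | $O(d^2\log^2 d)$ | arbitrary |
| Hanneke et al. (2019) | real | $\gamma=c\varepsilon$ | $2^{O(d)}$ | arbitrary |
| Aiyer et al. (2026) | real | $\gamma<\varepsilon/2$ | finite | arbitrary |
| Ours (Thm. 1) | real | $\gamma>\varepsilon/3$ | $2^{\Omega(\sqrt d)}$ | arbitrary |
| Ours (Thm. 2) | real | any $\gamma>0$ | $2^{\Omega(d)}$ | local |

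**Other related work.** Bounded compression fails altogether for partial concept classes (Alon et al., 2021) and for multiclass problems (Pabbaraju, 2024). Filling the undefined values of a partial class with $0$ gives a real-valued counterexample, but only at scales $\gamma>\varepsilon$, where no positive result applies. For binary classes, strong lower bounds are known under additional requirements: proper schemes need exponential size (arXiv:2612.44200), and the stable version of the compression conjecture is false (Hanneke & Shaeiri, 2026). If only the average squared loss has to be preserved, near-linear size is possible (Zhang et al., 2026).

Our proofs use the digraphs of Anbalagan et al. (2015), which rest on a theorem of Haight (1973), and a separability theorem of Herwig & Lascar (2000). The idea of using finite groups to close up a tree-like structure comes from the latter paper and from Otto (2012).

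## 2 Preliminaries: Problem formulation and notations

Let $\mathcal F\subset[-1,1]^{\mathcal X}$. Points $z_1,\dots,z_n$ are *$\gamma$-shattered* if there are reals $r_1,\dots,r_n$ such that, for every $\xi\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies
$$\xi_i\,(f(z_i)-r_i)\ge\gamma/2\qquad(i=1,\dots,n).$$
Thus $\gamma$ is the full gap between high and low values. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$.

A *message of size $k$* is a sequence of at most $k$ labeled examples together with a string of at most $k$ bits. An *$\varepsilon$-compression scheme of size $k$* consists of two maps. The compression map sends every finite sample $D_n=(z_i,\hat f(z_i))_{i=1}^n$ with $\hat f\in\mathcal F$ to a message of size $k$ whose examples come from $D_n$. The reconstruction map sends the message to a function $\hat g:\mathcal X\to\mathbb R$. We require
$$\max_{i\le n}|\hat g(z_i)-\hat f(z_i)|\le\varepsilon .$$
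This is the approximation needed to preserve all training margins.

**Existing bounds.** Let $\widehat\Psi$ and $\Psi$ be the training and expected errors for a bounded 1-Lipschitz loss. A union bound over messages gives the usual compression based bound
$$\Psi(\hat g)\le\widehat\Psi(\hat f)+\varepsilon+O_p\Big(\sqrt{k\log(n)/n}\Big).$$
Boosting gives schemes whose size is linear in the dimension up to factors polylogarithmic in $n$. All the results in Table 1 concern sizes that do not depend on $n$.

## 3 Lower bounds on the compression size

**Theorem 1.** *Let $0<\varepsilon<1$ and $\gamma>\varepsilon/3$. There is $c>0$ such that, for every sufficiently large $d$, there is a finite class $\mathcal F\subset[-1,1]^{\mathcal X}$ on a finite domain with $\mathrm{fat}_\gamma(\mathcal F)\le d$ for which every $\varepsilon$-compression scheme has size at least $\exp(c\sqrt d)$.*

The proof is in Appendix A. The hard samples have only two labels $\pm a$, with $a>\varepsilon$, and the proof shows that even their signs cannot be reconstructed. The theorem therefore also applies to margin classification.

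Together with the theorem of Cai et al. (2026), Theorem 1 rules out any reduction from real-valued to binary compression that has polynomial overhead and uses the dimension at a scale above $\varepsilon/3$.

**Example 1.** Encode each point of $\mathcal X$ as a standard basis vector. Every $f\in\mathcal F$ is then a two-layer ReLU network whose first layer is the identity. Hence $\mathcal F$ is an admissible set of trained networks in the framework of Suzuki et al. (2020). We do not claim that ordinary training produces this set. The example shows that, at these scales, a proof of compressibility must use more than a bound on the dimension.

### 3.1 Lower bound at every scale for local reconstruction

Consider one reconstruction rule that is used for all classes on a given domain. We call it *local* if $\hat g(z)$ depends only on the message, on $z$, and on the restriction $\mathcal F|_{B\cup\{z\}}$, where $B$ is the set of inputs in the message. The compression map may depend on the whole class.

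Predicting the midpoint of the values consistent with the message is local, and so is a vote of one-inclusion predictors built from the kept examples. Rules that fix a global choice of empirical risk minimizers need not be local.

**Theorem 2.** *Let $0<\varepsilon<1$ and $\gamma>0$. There is $c>0$ such that, for every sufficiently large $d$, there is a finite domain with the following property. If a local reconstruction rule gives $\varepsilon$-compression of size $k$ for all classes on this domain with $\mathrm{fat}_\gamma\le d$, then $k\ge\exp(cd)$.*

See Appendix B for the proof. For local schemes, no constant-factor refinement of the scale removes the exponential cost.

## 4 Conclusion

We showed that, for real-valued predictors, the size of uniform sample compression can be superpolynomial in the fat-shattering dimension, even at scales where bounded compression is guaranteed. Two questions remain. One is whether $\sqrt d$ can be replaced by $d$ in Theorem 1. The other is whether polynomial schemes exist when $\gamma/\varepsilon$ is a sufficiently small constant. By Theorem 2, such schemes would have to be non-local. Our results do not decide the linear conjecture for binary classes.

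## 5 Proof outline of Theorem 1

The examples of a hard sample are grouped by the vertices of a digraph, which we call *slots*. Any $K$ slots have a common in-neighbor, but the digraph has no short cycles.

The samples are indexed by a finite group. For every set $B$ of at most $K$ slots, one generator keeps the examples at $B$ and changes the hidden value at an in-neighbor of $B$. A message of size $K$ is then correct for only a tiny fraction of the samples.

The main task is to extend all these samples to total functions of small dimension. Suppose first that the group is free. A function can follow the unique path from its own sample to any input and copy the label found there. It multiplies the copied sign by a *confidence* in $\{0,1,2,3\}$, computed by an automaton that reads the path.

In a finite quotient, long paths are ambiguous. The confidence must then be $0$ wherever the ambiguity can change the label, while it must be $3$ on the function's own sample. The automaton inserts the two intermediate values so that confidences differing by at least $2$ are separated by sets described by $O(\log K)$ slots. Each slot costs $O(\log K)$ bits on the relevant inputs, which gives dimension $O(\log^2K)$.

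The automaton also satisfies an absorption rule that allows a long path to be replaced by a short summary. With this rule, the theorem of Herwig and Lascar transfers the analysis from the tree to a finite group.

## Notation list

| Notation | Definition |
|---|---|
| $(S,\to)$ | the digraph of Lemma 4; $x\to y$ is read "$x$ points to $y$" |
| $\uparrow^j y$ | slots with a walk to $y$ of length between $1$ and $j$; $\uparrow y=\uparrow^1y$ |
| $\uparrow^j Z$ | $\bigcup_{y\in Z}\uparrow^j y$ |
| $\Lambda(V)$ | slots pointing to every slot of $V$; $\Lambda(\emptyset)=S$ |
| top of $V$ | the slot of $V$ that points to all its other slots, if there is one |
| $\mathrm{src}(V)$ | a fixed $y\in V$ with $V\cap\uparrow^R y=\emptyset$ (Lemma 4) |
| $C_\eta$ | a constant depending only on $\eta$ |

# Appendix

## A Proof of Theorem 1

Fix $K\ge2$ and a small $\eta>0$. Let $(S,\to)$ be given by Lemma 4 with $R=4$.

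### A.1 The confidence automaton

A *letter* is a set $V\subset S$ with $|V|\le K+1$. A *state* assigns to each slot $x$:

- a confidence $u(x)\in\{0,1,2,3\}$;
- a flag, marked or unmarked;
- possibly an age, young or old;
- a stored subset of $S$, if $u(x)=0$.

The state also has a set $L\subset S$ and possibly an *anchor* $(a,k)\in S\times\mathbb N$. Initially $u\equiv3$ and $L=S$, and there are no marks, ages or anchor.

When a letter $V$ is read, it is *skipped* if $L\subset V$, and the state does not change. Otherwise it is *processed*: we set $L=V$ and apply the following rules in order. We call this a *step*.

1. If $V$ has a top, mark it.
2. If $V$ contains no old slot, make all its young slots old. Such a step is a *promotion*. Let $O$ be the resulting set of old slots of $V$.
3. Delete the anchor $(a,k)$ unless $a\in V$ and $|V|\ge k$. If there is now no anchor, $O=\emptyset$ and $V\ne\emptyset$, create the anchor $(\mathrm{src}(V),|V|)$.
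4. Call a slot *safe* if no slot of $V$ with confidence $3$ points to it. Let $Q$ consist of the safe slots that point to the anchor slot $a$, if there is one, or to at least half of $O$, if $O\neq\emptyset$. Put
$$Z=\Lambda(V)\cup\uparrow\{\text{marked slots of }V\},\qquad Y=Z\cup\uparrow^2Z\cup Q .$$
5. *Renew* every $x\notin V$. It becomes unmarked. It becomes young if it is safe, and has no age otherwise. If $x\in Z$, it gets confidence $0$ and stores $Y$. Otherwise it gets confidence $1$ if it lies in $Y$ or in the set stored by some slot of $V$, and confidence $2$ if not.

After reading $V$, we always have $L\subset V$. Reading $V$ does not change the confidence of a slot of $V$ and does not remove its mark. All states below are reachable from the initial state.

**Lemma 1.**

1. *If $V_1,\dots,V_l\supset V$ and some $V_i$ equals $V$, then reading $V_1\cdots V_l$ has the same effect as reading $V$.*
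2. *After reading $V$, every slot of $\Lambda(V)$ has confidence $0$. The top of $V$, if it exists, is marked or has confidence $0$.*
3. *If $y$ is marked or has confidence $0$, $x\to y$ and $x\notin L$, then $u(x)\le1$.*
4. *If $y$ is marked, then $u=0$ on $\uparrow y$ and $u\le1$ on $\uparrow^3y$. If there are marked slots, one of them, called the* senior *slot, is pointed to by all the others.*

*Proof.* (1) The letters after $V_i=V$ are skipped. It remains to show that $V'V$ acts as $V$ when $V\subsetneq V'$. This is clear if $V'$ is skipped. Otherwise $V$ is processed in both runs, and the outcome depends only on the data on $V$ and the anchor after rules 1–3. These agree in the two runs:

- Reading $V'$ marks a slot of $V$ only if that slot is also the top of $V$.
- If reading $V'$ is a promotion, then so is reading $V$ directly.
- An anchor deleted by $V'$ would also be deleted by $V$. An anchor created by $V'$ is deleted by $V$, since $|V|<|V'|$.

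(2) The last processed letter is $L\subset V$, so $\Lambda(V)\subset\Lambda(L)$, and all slots of $\Lambda(L)$ were renewed with confidence $0$. The top of $V$ either is the top of $L$ or belongs to $\Lambda(L)$.

(3) The slot $x$ was renewed at the last step. If $y$ is marked, then $y\in L$ and so $x\in Z$. If $u(y)=0$, its stored set contains $\uparrow y$, and this set was used in rule 5 of the last step.

(4) Consider the step at which $y$ acquired its current mark. There $y$ was the top of the letter, so by (D2) the letter was disjoint from $\uparrow^3y$. Every slot of $\uparrow^3y$ was therefore last renewed at this or a later step. At all these steps, $\uparrow y\subset Z$ and $\uparrow^3y\subset Y$.

For the last claim, take the slot whose current mark is the earliest. It belonged to the letter at which any other currently marked slot was marked. ∎

### A.2 Approximation of the confidences

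A *query* is a pair $(\mathbf v,x)$ of a word of letters and a slot. Its *answer* in a state is the confidence of $x$ after reading $\mathbf v$ from that state.

**Lemma 2.** *For any $n$ queries there is a set $\mathcal A\subset\{\frac12,\frac32,\frac52\}^n$ with*
$$\log|\mathcal A|\le C_\eta\log K\,\log(nK)$$
*such that, for every state, some vector of $\mathcal A$ is within $1/2$ of the answers on all but $\eta^2n$ queries.*

*Proof.* Choose an integer $r$ with $2(3/4)^r\le\eta^2$, and fix a state. We construct random sets $C_0,C_1$ of queries such that, for $i=0,1$, each query satisfies
$$\text{answer}\le i\ \Rightarrow\ \text{query}\in C_i,\qquad \text{answer}\ge i+2\ \Rightarrow\ \text{query}\notin C_i \tag{1}$$
with probability at least $1-(3/4)^r$. When (1) holds for both $i$, the number
$$\tfrac12+\mathbf 1[\text{query}\notin C_0]+\mathbf 1[\text{query}\notin C_1]$$
is within $1/2$ of the answer. Some outcome therefore has at most $\eta^2n$ failures, and it remains only to count the possible outcomes.

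Call $(\mathbf v,x)$ *near* if every letter of $\mathbf v$ contains $x$. Its answer is $u(x)$, and we identify it with the slot $x$. Otherwise call it *far*. For a far query, we delete the trailing letters that contain $x$, which does not change the answer. Thus $\mathbf v=U_1\cdots U_l$ with $x\notin U_l$. The last processed letter, whether in $\mathbf v$ or before it, is contained in $U_l$. Hence $x$ is renewed at that step and the answer is at most $2$. We put all far queries in $C_1$.

If $L=\emptyset$, all answers are $0$ and there is nothing to prove. In the initial state, we put the near queries in neither set and use only part (a) of Step 3 below. Otherwise, let $V_1,\dots,V_e$ be the processed letters that led to the state. They are all nonempty. Write $O_j,Q_j,Z_j,Y_j$ for the sets at step $j$.

The slots of confidence $3$ after step $j$ form the set $V_1\cap\dots\cap V_j$. A safe slot therefore stays safe. If $w$ is in this intersection, every marked slot equals $w$ or points to $w$, so
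$$Z_j\cup\uparrow^2Z_j\subset\uparrow^4w. \tag{2}$$
By (D2), all slots of $Y_j$ are safe at step $j$. In particular, a slot renewed with confidence at most $1$ becomes young.

We also define a random set $E_j\subset V_j$ and an integer $k_j\le|V_j|$. If there is an anchor $(a,k)$ after step $j$, let $E_j=\{a\}$ and $k_j=k$. Otherwise $O_j\ne\emptyset$; let $E_j$ consist of $r$ independent uniform elements of $O_j$, and let $k_j=0$. Put
$$\Delta_j=\Lambda\big(E_j\cup\{\mathrm{src}(V_j)\}\big)\supset\Lambda(V_j).$$
By the definition of $\mathrm{src}$, the slots of $\Delta_j$ lie outside $V_j$ and are safe from step $j$ on.

**Step 1: near queries in $C_1$.** Let $W=\{x:u(x)=3\}$. If $W=\emptyset$, take all slots. If no slot has confidence at most $1$, take none. Assume that neither case holds.

A slot $x$ with $u(x)\le1$ lies in some $Y_{j(x)}$. Here $j(x)$ is either the step of its last renewal, or the step at which a slot of that step's letter received its stored set. Thus the steps in $(j(x),e]$ form at most two intervals, and throughout each interval some slot with an age is kept. Such a slot is kept through at most one promotion.

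Let $j_*=\min_x j(x)$. It follows that $(j_*,e]$ contains at most two promotions and no creation of an anchor. So at most one anchor slot $a$ occurs in the steps $j_*,\dots,e$.

Between promotions the sets $O_j$ decrease. Start a new group of steps at $j_*$, at each promotion, and whenever $|O_j|$ has fallen to half its value at the start of the group. This gives $O(\log K)$ groups with nonempty sets. A slot that points to half of a nonempty $O_j$ points to at least a quarter of the first set of its group. Draw $r$ uniform elements $o$ from the first set of each group, and take
$$\uparrow^4\mathrm{src}(W)\ \cup\ \uparrow a\ \cup\ \bigcup_o\uparrow o .$$

This set misses $W$, because $a=\mathrm{src}(V_j)$ for some $V_j\supset W$ and each $o$ is safe. By (2) and the definition of $Q_j$, it contains each slot of confidence at most $1$ with probability at least $1-(3/4)^r$.

**Step 2: near queries in $C_0$.** If no slot has confidence $0$, take none. Otherwise let $z$ be a slot of confidence $0$ whose last renewal, at step $j$, is the earliest. Let $y$ be the senior slot just after step $j$. Take
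$$\uparrow^2z\ \cup\ \uparrow^2y\ \cup\ \Delta_j, \tag{3}$$
omitting the middle set if there is no marked slot at that time.

Let $x$ have confidence $0$, with last renewal at step $j'\ge j$. We check that $x$ lies in (3). If $x\in\Lambda(V_{j'})$, then $x\in\Delta_j$ when $j'=j$, and $x\to z$ when $j'>j$. Otherwise $x\to y'$ for a slot $y'$ that is marked just after step $j'$. If $y'$ acquired this mark later than step $j$, it was the top of a letter containing $z$, so $y'=z$ or $y'\to z$. If not, then $y'=y$ or $y'\to y$.

For the other implication, note that $z$ stores $Y_j$ and belongs to all later letters. So a slot of $Y_j$ that has confidence at most $1$ just after step $j$ also has confidence at most $1$ in the final state. We apply this to the three sets in (3).

- It applies to $\uparrow^2y$ by Lemma 1(4).
- It applies to $\uparrow^2z$. If $z\in\Lambda(V_j)$, this set misses $V_j$ by (D2). Otherwise $z$ points to a marked slot, and Lemma 1(4) applies.
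- It applies to every slot of $\Delta_j\cap Q_j$. If there is an anchor, then $\Delta_j\subset Q_j$. If there is none, a safe slot outside $Q_j$ points to less than half of $O_j$, so it lies in $\Delta_j$ with probability at most $2^{-r}$.

**Step 3: far queries in $C_0$.** For a far query $(U_1\cdots U_l,x)$, let $J=\bigcap_iU_i$. Now let $y$ be the senior slot of the fixed state, if it exists. Put the query in $C_0$ if one of the following holds.

- (a) For some $i$, either $x\in\Lambda(U_i)$ and all later letters contain $U_i$, or $x$ points to the top of $U_i$ and all later letters contain this top.
- (b) We have $x\to y'$ for some $y'\in J\cap(\{y\}\cup\uparrow y)$.
- (c) We have $x\in\Delta_e$, $E_e\subset J$, and $|U_i|\ge k_e$ for all $i$.

Suppose the answer is $0$. Then $x\in Z$ at the last step. If $x$ points to a marked slot, that slot was marked either while reading $\mathbf v$, which gives (a), or before, which gives (b). Otherwise $x$ points to the whole last processed letter. If this letter is in $\mathbf v$, we have (a). If not, every $U_i$ contains $V_e$, and we have (c).

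Conversely, (a) and (b) imply that the answer is at most $1$, by Lemma 1(2)–(4). Consider (c). If the state has an anchor, it survives all letters of $\mathbf v$. Then $x\in Q$ at the last step, and the answer is at most $1$.

If there is no anchor, we may assume $x\to\mathrm{src}(V_e)$, so that $x$ is safe. Let $O'$ be the set of slots of $O_e\cap J$ to which $x$ points. If $|O'|\ge|O_e|/2$, no promotion occurs while reading $\mathbf v$. The final set $O$ then lies between $O'$ and $O_e$, and again $x\in Q$. If $|O'|<|O_e|/2$, then (c) has probability at most $2^{-r}$. This proves (1).

**Step 4: counting.** Let $T$ contain the slots $x$ of all queries and the sets $J$ of all far queries, so that $|T|\le n(K+2)$. Condition (a) does not depend on the state. The sets $C_0$ and $C_1$ are therefore determined by:

- a bounded number of case distinctions;
- the integer $k_e\le K+1$;
- the intersections of $T$ with $\{v\},\uparrow v,\dots,\uparrow^4v$, for $O(r\log K)$ slots $v$.

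By (D3), each of these slots contributes $(nK)^{O(1)}$ possibilities. ∎

### A.3 Reading group elements

Choose $m$ with
$$M:=2^m>3^K(m|S|+1)^K. \tag{4}$$
Let $\Gamma$ be the free group with one generator $\sigma_V$ for each letter $V$ that has a top. Define a homomorphism $\ell:\Gamma\to\mathbb Z_M^S$ by sending $\sigma_V$ to the unit vector at the top of $V$.

For any letter $V$, let $H_V$ be the subgroup generated by the $\sigma_{V'}$ with $V'\supset V$. We write $H_x=H_{\{x\}}$. For a word $P=V_1\cdots V_l$, let $H_P$ be the product set $H_{V_1}\cdots H_{V_l}$. Note that $H_V=\Gamma$ for the letter $V=\emptyset$.

In the Cayley tree, the edge $\{b,b\sigma_V\}$ has *type* $V$. The type of a path with at least one edge is the intersection of the types of its edges. We write $[h,p]$ for the geodesic from $h$ to $p$. Its *$x$-gate* is its first vertex after which every edge has a type containing $x$.

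Order words lexicographically by their numbers of letters of sizes $0,1,\dots,K+1$, breaking ties in a fixed way. This is a well-order $\preceq$. Replacing a letter by any number of strictly larger sets, possibly none, makes a word smaller.

Let $P_t(w)$ be the least word $P$ of length at most $3^t$ with $w\in H_P$. We call $w$ *stable at $t$* if $P_t(w)=P_{t+1}(w)$.

**Lemma 3.** *Let $h^{-1}p$ be stable at $t$, with $P_t(h^{-1}p)=V_1\cdots V_l$. Let $h=q_0,\dots,q_l=p$ satisfy $q_{i-1}^{-1}q_i\in H_{V_i}$.*

1. *The geodesic $[h,p]$ is a concatenation of paths $I_i\subset[q_{i-1},q_i]$, where $I_i$ has type exactly $V_i$.*
2. *Let $b\in[h,p]$, and let $h^{-1}b$ and $b^{-1}p$ also be stable at $t$. Then reading $P_t(h^{-1}p)$ has the same effect as reading $P_t(h^{-1}b)\,P_t(b^{-1}p)$.*

*Proof.* The union of the first $i$ paths $[q_{j-1},q_j]$ meets $[h,p]$ in an initial segment. Let $I_i$ be the part added by the $i$-th path. All its edges have types containing $V_i$.

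Cut $I_i$ into at most $2\cdot3^t$ nonempty paths. One of them must have type exactly $V_i$. Otherwise, replacing $V_i$ by their types gives a smaller word $P$ of length at most $3^{t+1}$ with $h^{-1}p\in H_P$, contradicting stability. The same argument shows that $I_i$ is nonempty. This proves (1).

For (2), take the common refinement of the decomposition of $[h,p]$ with those of $[h,b]$ and $[b,p]$. By the preceding paragraph and Lemma 1(1), both words act as the sequence of types of this refinement. ∎

### A.4 Construction of the class

Let $n=\lceil C'_\eta\log^2K\rceil$, where $C'_\eta$ is chosen in A.5. Let $t$ have the distribution given by Lemma 6, with largest value $t_*$. Let $s$ be independent of $t$ and uniform on $\{0,\dots,s_*-1\}$, where $\eta s_*$ exceeds the number of words of length at most $3^{t_*}$.

Put $G_0=\ell(\Gamma)$. Obtain $G_{s+1}$ from $G_s$ by Lemma 5, for the subgroups $H_V$ and
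$$n_*=n\,2^n(t_*+1)(3^{t_*}+1).$$
Let $G=G_{s_*}$. The map $\ell$ is defined on all these groups.

For $g\in G$, let $P_{s,t}(g)$ be the least word $P$ of length at most $3^t$ such that the image of $H_P$ in $G_s$ contains the image of $g$. This word is nondecreasing in $s$ and nonincreasing in $t$. Call $(s,t)$ *good for $g$* if $P_{s+1,t}(g)=P_{s,t+1}(g)$. Comparing both words with $P_{s,t}(g)$ gives
$$\Pr[(s,t)\text{ is not good for }g]\le2\eta. \tag{5}$$

Let $G_x$ be the image of $H_x$ in $G$, and identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$. The domain is
$$\mathcal X=\big\{(x,\,pG_x,\,\theta):\ x\in S,\ p\in G,\ \theta\in\{\tfrac12,\tfrac32,\dots,M-\tfrac32\}\big\}.$$
Fix one representative $p$ for each coset.

For $h\in G$ and $z=(x,pG_x,\theta)$, write $P_{s+1,t}(h^{-1}p)=V_1\cdots V_l$. Fix *breakpoints* $q_0,\dots,q_l\in G_{s+1}$, running from the image of $h$ to the image of $p$, with $q_{i-1}^{-1}q_i$ in the image of $H_{V_i}$. Let $u$ be the confidence of $x$ after reading this word from the initial state. Let $\lambda=\ell_x(q_i)$, where $i$ is the last index with $x\notin V_i$, or $i=0$ if there is none. Define
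$$f_h^{s,t}(z)=u\cdot\mathrm{sign}(\lambda-\theta),\qquad \bar f_h=\mathbb E_{s,t}\,f_h^{s,t}.$$

**Lifting to the tree.** Apply Lemma 5 to a set containing these breakpoints, and denote lifts by tildes. Suppose $(s,t)$ is good for $h^{-1}p$, and let $w=\tilde h^{-1}\tilde p$. Then $w\in H_{V_1\cdots V_l}$, and $w$ has the same image in $G_s$ as $h^{-1}p$. Therefore
$$P_{s,t+1}(h^{-1}p)\preceq P_{t+1}(w)\preceq P_t(w)\preceq P_{s+1,t}(h^{-1}p).$$
The two ends are equal, so $w$ is stable at $t$ and $P_t(w)=V_1\cdots V_l$. Moreover,
$$u>0\ \Longrightarrow\ \lambda=\ell_x\big(\text{the $x$-gate of }[\tilde h,\tilde p]\big). \tag{6}$$

To prove (6), let $i$ be the index used to define $\lambda$. If $i=0$, the gate is $\tilde h$. Otherwise Lemma 3(1) places the gate on $[\tilde q_{i-1},\tilde q_i]$. If $\ell_x$ changes on this path, some edge has a type $V'\supset V_i$ with top $x$. Then $x\in\Lambda(V_i)$, so $u=0$ by Lemma 1(2).

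**Exact labels.** Suppose $pG_x=hG_x$. Lemma 5 then gives $w\in H_x$. For good $(s,t)$, all the $V_i$ contain $x$ by Lemma 3(1), so $u=3$ and $\lambda=\ell_x(h)$. Define
$$f_h(z)=\begin{cases}3\,\mathrm{sign}(\ell_x(h)-\theta)&\text{if } z=(x,hG_x,\theta),\\ \bar f_h(z)&\text{otherwise.}\end{cases}$$
By (5), $\|f_h-\bar f_h\|_\infty\le12\eta$. Put $\mathcal F_0=\{f_h:h\in G\}\subset[-3,3]^{\mathcal X}$.

### A.5 The fat-shattering dimension

Take points $z_i=(x_i,p_iG_{x_i},\theta_i)$ for $i\le n$, and elements $h_\xi\in G$ for $\xi\in\{\pm1\}^n$. We show that, for uniform $\xi$,
$$\mathbb E_\xi\,\frac1n\sum_{i=1}^n\xi_i f_{h_\xi}(z_i)\le\frac12+49\eta. \tag{7}$$

Fix $s$. Use Lemma 5 to lift the breakpoints for all $\xi$, $i$ and $t$ simultaneously.

Choose a set $\mathcal B$ of at most $1/\eta$ vertices such that each component of the tree minus $\mathcal B$ contains $\tilde p_i$ for at most $\eta n$ indices. To find it, root the tree and repeatedly select a deepest vertex with more than $\eta n$ remaining indices in its subtree, discarding that subtree each time.

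For $h=h_\xi$, let $b(h,i)$ be the first vertex of $\mathcal B$, in a fixed ordering of $\mathcal B$, that lies on $[\tilde h,\tilde p_i]$. It exists for all but $\eta n$ indices. The map $i\mapsto b(h,i)$ is determined by the direction of $\tilde h$ from each vertex of $\mathcal B$. It therefore has at most $(n+1)^{1/\eta}$ possibilities.

Call $i$ *regular* for $(h,s,t)$ if:

- $b=b(h,i)$ exists;
- $(s,t)$ is good for $h^{-1}p_i$;
- both $\tilde h^{-1}b$ and $b^{-1}\tilde p_i$ are stable at $t$.

The lifts do not depend on $t$. By (5) and Lemma 6, the expected number of irregular indices, over $(s,t)$, is at most $5\eta n$.

**Confidences.** Let $i$ be regular. By Lemma 3(2), $|f_h^{s,t}(z_i)|$ is the answer to the query $(P_t(b^{-1}\tilde p_i),x_i)$ in the state reached by $P_t(\tilde h^{-1}b)$. For fixed $(s,t,b)$, these $n$ queries do not depend on $\xi$. We apply Lemma 2 once for each $b\in\mathcal B$, which leaves at most $\eta n$ further exceptional indices.

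**Signs.** Let $i$ be regular with positive confidence, and write $x=x_i$. By (6), the sign is determined by $\theta_i$ and the value of $\ell_x$ at the $x$-gate of $[\tilde h,\tilde p_i]$. Compare this value with the one at the $x$-gate of $[b,\tilde p_i]$, which does not depend on $\xi$.

The two values can differ only if $\tilde p_i\in bH_x$ and an edge whose type has top $x$ lies between the $x$-gate of $[\tilde h,b]$ and $b$. The letter $V$ of $P_t(\tilde h^{-1}b)$ whose path contains this edge either has top $x$ or satisfies $x\in\Lambda(V)$. All later letters contain $x$, by Lemma 3(1). By Lemma 1(2), $x$ is marked or has confidence $0$ in the state at $b$. Its confidence is positive, so $x$ is the senior slot by Lemma 1(4).

All indices with this $b$, this slot and $\tilde p_i\in bH_x$ have the same gate. For each $b$, the signs at positive confidence are therefore specified by one slot and the position of one number among $\theta_1,\dots,\theta_n$. This gives at most $(n+1)^2$ possibilities. At confidence $0$ the sign is irrelevant.

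**Conclusion of the bound.** For each $(s,t)$ we have obtained a set $\mathcal G_{s,t}\subset[-\frac52,\frac52]^n$ with
$$\log|\mathcal G_{s,t}|\le C_\eta\log K\log(nK).$$
Each vector $(f^{s,t}_{h_\xi}(z_i))_{i\le n}$ is within $1/2$ of a member of $\mathcal G_{s,t}$, apart from exceptional coordinates. Their expected number is at most $6\eta n$, and the error on them is at most $6$.

The standard bound on the Rademacher average of a finite set now bounds the left side of (7) by
$$\frac12+36\eta+12\eta+\frac52\sqrt{\frac{2C_\eta\log K\log(nK)}{n}} .$$
For $C'_\eta$ large enough, the last term is at most $\eta$. This proves (7).

If the points were $\gamma'$-shattered, we could choose the $h_\xi$ so that the left side of (7) is at least $\gamma'/2$. Hence
$$\mathrm{fat}_{1+100\eta}(\mathcal F_0)<n=\lceil C'_\eta\log^2K\rceil. \tag{8}$$

### A.6 The compression size

For $h\in G$, let $D_h$ consist of the points $(x,hG_x,\theta)$, labeled by $f_h$. Here $x$ ranges over $S$, and $\theta$ ranges over the $m$ thresholds visited by binary search for $\ell_x(h)$. The examples of $D_h$ are thus indexed by $S\times\{1,\dots,m\}$, and their labels are $\pm3$.

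Fix any reconstruction map. A *template* is a sequence of at most $K$ indices together with a string of at most $K$ bits. It *serves* $h$ if the function reconstructed from the corresponding message has the correct sign on all of $D_h$. By (4), there are fewer than $M$ templates.

Fix a template, and let $B$ be its set of slots. By (D1), choose $x\in\Lambda(B)$. The letter $V=B\cup\{x\}$ has top $x$. Consider the $M$ elements $h\sigma_V^j$ for $0\le j<M$. They have the same cosets at all slots of $V$ and the same values of $\ell$ on $B$. They therefore produce the same message.

Their values of $\ell_x$ are distinct, and the binary searches for two distinct values share a threshold at which the signs differ. So the template serves at most one of these $M$ elements. Averaging over $h$, it serves at most a fraction $1/M$ of $G$. Consequently some $h$ is served by no template, and no scheme of size $K$ recovers the signs.

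Finally, choose $a$ with $\varepsilon<a<\min\{1,3\gamma\}$, and then $\eta$ with $a(1+100\eta)/3\le\gamma$. Let $\mathcal F=(a/3)\mathcal F_0$. By (8), $\mathrm{fat}_\gamma(\mathcal F)=O(\log^2K)$. The hard samples have labels $\pm a$, so an $\varepsilon$-compression scheme recovers their signs and must have size greater than $K$. Taking $K=\lceil\exp(c\sqrt d)\rceil$ with $c$ small enough proves Theorem 1. ∎

## B Proof of Theorem 2

Choose $m\ge2$ with $4/m<\gamma$. Put $R_k=2^{m-k+1}-1$ for $0\le k\le m$, so that $R_m=1$ and $R_{k-1}=2R_k+1$.

Take the digraph of Lemma 4 with $R=R_0$. Replace each slot by $M$ copies, with edges inherited from the original slots. Properties (D1)–(D3) persist, and now $|\Lambda(B)|\ge M$ whenever $|B|\le K$. Let $S$ denote the enlarged set, which is our domain. Choose $M$ so large that $2^M>3^K(|S|+1)^K$.

A *chain* is a sequence $(y_1,h_1),\dots,(y_l,h_l)$ of slots and *heights* $h_i\in\{1,\dots,m\}$ such that
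$$y_j\in\uparrow^{R_{h_i}+1}y_i\qquad(i<j).$$
Its *level* $r(x)$ at a slot $x$ is the largest $k\ge1$ such that $x\in\uparrow^{R_k}y_i$ for some $i$ with $h_i\ge k$. If there is no such $k$, then $r(x)=0$.

For $\omega\in\{\pm1\}^S$, let $\mathcal F_\omega$ consist of all functions
$$f(x)=\pm\big(1-r(x)/m\big)$$
arising from chains, where the sign equals $\omega_x$ unless $x$ occurs in the chain with height $m$. The empty chain shows that $\omega\in\mathcal F_\omega$.

**Dimension.** Fix a chain and $k\ge1$. Let $i$ be the first index with $h_i\ge k$, and put $C_k=\uparrow^{R_{k-1}}y_i$. If there is no such index, put $C_k=\emptyset$. The chain condition gives
$$\{r\ge k\}\subset C_k\subset\{r\ge k-1\}.$$
Hence $\sum_k\mathbf 1[x\in C_k]\in\{r(x),r(x)+1\}$.

All slots of height $m$ except the first have level at least $m-1$. So, apart from one slot, $f$ is within $2/m$ of
$$\omega_x\Big(1-\frac1m\sum_{k=1}^m\mathbf 1[x\in C_k]\Big).$$
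On $n$ points, specify the traces of the sets $C_k$, the exceptional slot and its value. By (D3), this gives a cover of radius $2/m$ and size $(nK)^{O_m(1)}$. A $\gamma$-shattered set needs $2^n$ elements in such a cover. Thus $\mathrm{fat}_\gamma(\mathcal F_\omega)=O_m(\log K)$.

**Symmetry.** Let $x\in\Lambda(B)$. We claim that $\mathcal F_\omega|_{B\cup\{x\}}$ is invariant under negating the coordinate $x$.

Given a chain, lower each $h_i$ to the largest $k\in\{1,\dots,h_i\}$ with $x\in\uparrow^{R_k+1}y_i$, deleting the entry if there is no such $k$. Then append $(x,m)$. The result is again a chain.

If a slot of $B\cup\{x\}$ lies in $\uparrow^{R_k}y_i$ with $k\le h_i$, then $x\in\uparrow^{R_k+1}y_i$, so the new height is still at least $k$. By (D2), the appended entry does not affect $B\cup\{x\}$. The levels on $B\cup\{x\}$ are therefore unchanged. Slots of $B$ with height $m$ keep that height, and the sign at $x$ is now free. This proves the claim.

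It follows that $\mathcal F_\omega|_{B\cup\{x\}}$ depends only on $\omega|_B$.

**Counting.** Draw $\omega$ uniformly, and consider the sample $(x,\omega_x)_{x\in S}$. Fix a sequence of at most $K$ inputs, with underlying set $B$, and a string of at most $K$ bits. The predictions of a local rule on $\Lambda(B)$ depend only on $\omega|_B$. Since $\Lambda(B)$ is disjoint from $B$, they all have the correct sign with probability at most $2^{-M}$.

There are fewer than $2^M$ such choices, so for some $\omega$ no message of size $K$ succeeds. Taking $K=\lceil\exp(cd)\rceil$ with $c$ small enough proves the theorem. ∎

## C Auxiliary lemmas

### C.1 A digraph with few traces

**Proposition 1** (Anbalagan et al., 2015). *For all $g$ and $K$, there is a finite digraph with no directed cycle of length at most $g$ in which every set of at most $K$ vertices has a common in-neighbor.*

**Lemma 4.** *For $K\ge2$ and $R\ge1$, there is a finite digraph $(S,\to)$ with the following properties.*

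- *(D1) $\Lambda(B)\neq\emptyset$ whenever $|B|\le K$.*
- *(D2) There is no closed walk of length between $1$ and $R(K+1)$.*
- *(D3) For every $T\subset S$, the tuple $(T\cap\uparrow^jy)_{j\le R}$ takes at most $(1+|T|K^R)^R$ values as $y$ varies.*

*Consequently $|S|>K+1$, and every nonempty $V$ with $|V|\le K+1$ contains a slot $y$ with $V\cap\uparrow^Ry=\emptyset$.*

*Proof.* Let $S_0$ be given by Proposition 1 with $g=R(K+1)$, and regard each of its vertices as its own root. Let $S_{j+1}$ consist of the pairs $(v,\mathcal C)$, where $\mathcal C\subset S_j$ is a set of at most $K$ *children* and the *root* $v\in S_0$ points to all their roots.

Define truncation $\tau:S_{j+1}\to S_j$ by $\tau(v,\mathcal C)=v$ for $j=0$, and $\tau(v,\mathcal C)=(v,\tau\mathcal C)$ otherwise. It is surjective. Put $S=S_R$, and let $(v,\mathcal C)\to y$ mean $\tau y\in\mathcal C$.

For (D1), take $\mathcal C=\tau B$ and a common in-neighbor $v$ of the roots. Passing to roots maps walks to walks, which gives (D2).

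For $j\le R$, there is a walk of length exactly $j$ from $x$ to $y$ if and only if $\tau^jy$ is a depth-$j$ descendant of $x$. The forward implication follows by induction. For the converse, let $c_1,\dots,c_j=\tau^jy$ be successive descendants of $x$, and put $y_j=y$. For $i=j-1,\dots,1$, extend each child of $c_i$ to an element of $S_{R-1}$, using $\tau y_{i+1}$ for the child $c_{i+1}$. This gives $y_i\to y_{i+1}$ with $\tau^iy_i=c_i$, and finally $x\to y_1$.

Each $x$ has at most $K^j$ descendants at depth $j$. So the set of $x\in T$ with a walk of length $j$ to $y$ takes at most $1+|T|K^j$ values. This gives (D3).

By (D1) the digraph has a cycle, so $|S|>K+1$ by (D2). If every $y\in V$ had $V\cap\uparrow^Ry\neq\emptyset$, there would be a closed walk of length at most $R|V|$, contradicting (D2). ∎

### C.2 Lifting from finite quotients

**Proposition 2** (Herwig & Lascar, 2000, Theorem 3.3). *Let $H_1,\dots,H_r$ be finitely generated subgroups of a finitely generated free group $\Gamma$. Consider a finite system of equations of the forms $bH_i=b'gH_i$ and $bH_i=gH_i$, with unknowns $b,b'$ and constants $g\in\Gamma$. If the system has no solution, then it still has none after each $H_i$ is replaced by a suitable subgroup of finite index containing $H_i$.*

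**Lemma 5.** *Let $\mathcal H$ be a finite family of finitely generated subgroups of $\Gamma$, let $G$ be a finite quotient of $\Gamma$, and let $n_*\ge1$. There is a finite quotient $G'$ of $\Gamma$, through which $\Gamma\to G$ factors, with the following property. Any set of at most $n_*$ elements $a\in G'$ has lifts $\tilde a\in\Gamma$ such that:*

- *$\tilde a$ and $a$ have the same image in $G$;*
- *for $H\in\mathcal H$, we have $\tilde a^{-1}\tilde b\in H$ whenever $a^{-1}b$ lies in the image of $H$ in $G'$.*

*Proof.* The kernel $N$ of $\Gamma\to G$ has finite index and is therefore finitely generated. Consider the systems in at most $n_*$ unknowns that prescribe the $N$-coset of each unknown and impose some equations $bH=b'H$ with $H\in\mathcal H$. There are finitely many such systems. Apply Proposition 2 to each unsolvable one.

Let $N'\subset N$ be a normal subgroup of $\Gamma$ of finite index that is contained in all the resulting subgroups, and put $G'=\Gamma/N'$. Given elements of $G'$, their arbitrary preimages solve the required system with each $H$ replaced by $HN'$. The system is therefore not one of the unsolvable ones. ∎

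### C.3 Averaging over word lengths

The following is a standard application of Mazur's lemma, close to Pták's lemma on convex means.

**Lemma 6.** *For every $\eta>0$ there is a finitely supported distribution of $t\in\{0,1,\dots\}$ with the following property. Every sequence of words $P_0\succeq P_1\succeq\cdots$ in which $P_t$ has length at most $3^t$ satisfies $\Pr[P_t\neq P_{t+1}]\le\eta$.*

*Proof.* These sequences form a closed subset $\Omega$ of a product of finite sets, so $\Omega$ is compact. The functions $\phi_t=\mathbf 1[P_t\ne P_{t+1}]$ are continuous on $\Omega$. They tend to zero pointwise because $\preceq$ is a well-order. By dominated convergence, they tend to zero weakly in $C(\Omega)$. Mazur's lemma gives a finite convex combination of them with supremum norm at most $\eta$, and its coefficients are the required distribution. ∎
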